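# Facets of the Hop Constrained Chain Polytope using Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** For hop bound $k\ge4$, each of Stephan's integer shifting vectors yields a facet of the hop constrained chain polytope and a facet of its dominant. If every row occurs at least twice, it also yields a facet of the hop constrained path polytope. We prove the three statements by one short argument. We also reprove Stephan's two classifications of the 0/1-vectors that yield facets other than nonnegativity constraints. The classification for the chain polytope assumes $k\ge4$ and a zero last column.

## 1. Paths, chains and three polyhedra

Let $V=\{1,\dots,n\}$ and $N=V\cup\{s,t\}$. The digraph $D=(N,A)$ has the arcs $(s,i)$, $(i,t)$ and $(i,j)$ for $i,j\in V$, $i\ne j$. We write $(S:T)$ for the set of arcs from $S$ to $T$, and $\delta^+(S)$, $\delta^-(S)$ for the arcs leaving and entering $S$.

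Fix $k\ge2$. A *chain* leads from $s$ to $t$ along at most $k$ arcs and may repeat nodes and arcs. Its incidence vector counts arcs with multiplicity. A *path* is a chain that repeats no node. The convex hulls of the incidence vectors are $P_{\rm chain}$ and $P_{\rm path}$. The *dominant* is $\operatorname{dmt}(P_{\rm chain})=P_{\rm chain}+\mathbb R^A_+$. A facet is *trivial* if it lies in a hyperplane $x_a=0$.

We use the standard facet test. Let $\sigma^Tx\ge\tau$ induce a nonempty proper face $F$ of a polyhedron $P$. Then $F$ is a facet if every linear function constant on $F$ is a multiple of $\sigma^Tx$ plus a function constant on $P$. For any $u\in\mathbb R^N$, the function $\sum_{(i,j)\in A}(u_j-u_i)x_{ij}$ is constant on $P_{\rm chain}$, with value $u_t-u_s$.

## 2. Known facts and contribution

Dahl, Foldnes and Gouveia [2] proved that the $r$-jump inequalities define facets of the dominant for $k\ge4$. Dahl and Gouveia [3] studied their lifting to the path polytope. Stephan [7] derived such inequalities from the Moore–Bellman–Ford algorithm, classified those coming from certain 0/1-vectors, and generalized the $r$-jump inequalities by means of shifting vectors. A journal treatment is due to Grötschel and Stephan [5]. Riedl [6] later studied the characterization of jump inequalities.

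We prove

- the theorem on shifting vectors [7, Theorem 8], in all three parts (Theorem 6, the main result);
- the two classifications [7, Theorems 6 and 7] (Theorems 3 and 4).

Our statements spell out three conventions left implicit in [7]: the classifications disregard trivial facets, shifting vectors are integral, and $k\ge4$ in Theorem 6. Section 9 shows that each is necessary.

The argument sketched in [7] reduces to the case of distinct rows, uses the dimension of $P_{\rm chain}$, and then collects affinely independent chains. We need none of these steps, and no projection theorem. An equation valid on the face gives a potential with one parameter for each increase of the shifting vector, and a single arc shows that two consecutive parameters agree. This works for all three polyhedra at once. The full texts of [5] and [6] were not available to me, so this comparison of proofs refers to [7].

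The inequalities and the layered graph are those of [7]. The passage from a valid equation to a potential is known: Lemma 1 is a variant of Lemma 4 of Fiorini and Pashkovich [4]. Cooper and Castro [1] use tight arcs of decision diagrams to certify dimensions of faces. Everything needed here is proved below.

## 3. The DP-graph and its inequalities

The *DP-graph* has the *states* $[s,0]$, $[t,k]$, and $[i,\ell]$ for $i\in V$, $1\le\ell\le k-1$. It has an arc $(i,j,\ell)$ from a state $[i,\ell]$ to a state $[j,\ell+1]$ if $(i,j)\in A$ or $i=j$. We call this arc a *copy* of $(i,j)$ in the first case and a *waiting arc* in the second.

A *route* is a directed path from $[s,0]$ to $[t,k]$. Deleting its waiting arcs yields a chain, and every chain arises in this way. For $c\in\mathbb R^A$ we put $c_{ii}=0$, so that a route and its chain have the same $c$-length.

Let $\pi$ be a real vector indexed by the states. Its *rows* $(\pi_{i1},\dots,\pi_{i,k-1})$, $i\in V$, are always assumed nonincreasing. Define
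$$
\sigma_{ij}=\max\{\pi_{j,\ell+1}-\pi_{i\ell}:(i,j,\ell)\text{ is a copy of }(i,j)\},\qquad \sigma^+_{ij}=\max\{\sigma_{ij},0\},
$$
and $\tau=\pi_{tk}-\pi_{s0}$. For $k=2$ the arcs inside $V$ have no copies. We then use only $\sigma^+$, which is zero on them.

Every arc of the DP-graph satisfies $\sigma_{ij}\ge\pi_{j,\ell+1}-\pi_{i\ell}$. Summing along a route shows that $\sigma^Tx\ge\tau$ is valid for $P_{\rm chain}$. Hence $(\sigma^+)^Tx\ge\tau$ is valid for the dominant. The induced faces are $F(\pi)$ and $F(\pi,+)$.

An arc is *tight* if $\sigma_{ij}=\pi_{j,\ell+1}-\pi_{i\ell}$. A route yields a point of $F(\pi)$ exactly when all its arcs are tight. The arcs at $[s,0]$ and $[t,k]$ are tight, and for $k\ge3$ every arc of $D$ has a tight copy. Finally, the path $(s,i,t)$ has slack
$$
\sigma_{si}+\sigma_{it}-\tau=\pi_{i1}-\pi_{i,k-1}.\tag{1}
$$

The *minimal representative* of $\pi$ is obtained by deleting repeated rows and sorting the others lexicographically.

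## 4. Potentials and drops

**Lemma 1.** *Let $c\in\mathbb R^A$, and let $\mathcal B$ be a set of arcs of the DP-graph. Suppose that every state lies on a route in $\mathcal B$ and that all routes in $\mathcal B$ have $c$-length $\gamma$. Then there is a vector $\psi$ on the states such that*
$$
c_{ij}=\psi_{j,\ell+1}-\psi_{i\ell}\tag{2}
$$
*for every arc $(i,j,\ell)$ that can be completed by arcs of $\mathcal B$ to a route of $c$-length $\gamma$. This includes all arcs of $\mathcal B$.*

*Proof.* All directed paths in $\mathcal B$ from $[s,0]$ to a state $z$ have a common continuation in $\mathcal B$ to $[t,k]$. So they have the same length, which we call $\psi_z$. Every such continuation has length $\gamma-\psi_z$. A route as in the statement therefore gives $\psi_{i\ell}+c_{ij}+(\gamma-\psi_{j,\ell+1})=\gamma$. ∎

The *drops* of $\psi$ are the numbers $\Delta\psi(i,\ell)=\psi_{i\ell}-\psi_{i,\ell+1}$ for $i\in V$, $1\le\ell\le k-2$.

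**Lemma 2.** *Let $k\ge4$.*

*(a) If all tight waiting arcs satisfy (2), then $\Delta\psi$ vanishes wherever $\Delta\pi$ does.*

*(b) Let $T_1,\dots,T_{k-2}\subseteq V$ be disjoint and nonempty. If all copies of the arcs in the sets $(T_\ell:T_{\ell+1})$ satisfy (2), then $\Delta\psi(i,\ell)$ has the same value for all $\ell$ and all $i\in T_\ell$.*

*(c) If $\Delta\psi=\lambda\Delta\pi$, then there is $u\in\mathbb R^N$ such that*
$$
c_{ij}=\lambda\sigma_{ij}+u_j-u_i\tag{3}
$$
*for every arc $(i,j)$ that has a tight copy satisfying (2).*

*Proof.* (a) If $\Delta\pi(i,\ell)=0$, then $(i,i,\ell)$ is tight, and $c_{ii}=0$.

(b) Let $i\in T_\ell$ and $j\in T_{\ell+1}$. Comparing (2) for $(i,j,\ell)$ and $(i,j,\ell+1)$ gives $\Delta\psi(i,\ell)=\Delta\psi(j,\ell+1)$. There are at least two sets, so these equations link all the values.

(c) The difference $u_i=\psi_{i\ell}-\lambda\pi_{i\ell}$ does not depend on $\ell$. Substitute it into (2). ∎

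## 5. The 0/1-facets of the dominant

For a 0/1-vector $\pi$, the *level* $a_i\in\{0,\dots,k-1\}$ of $i\in V$ is the number of ones in row $i$. The set $L=\{a_i:i\in V\}$ describes the rows of the minimal representative.

**Theorem 3.** *Let $\pi$ be a 0/1-vector. Then $F(\pi,+)$ is a nontrivial facet of $\operatorname{dmt}(P_{\rm chain})$ if and only if $\pi_{s0}=0$, $\pi_{tk}=1$, and either $L=\{0,\dots,k-1\}$ (a 1-jump inequality) or $L\subseteq\{0,k-1\}$ (a cut inequality).*

*Proof.* If $\tau\le0$, the face is the whole dominant or lies in a coordinate hyperplane. So let $\pi_{s0}=0$ and $\pi_{tk}=1$. With $a_s=-1$ and $a_t=k$, the inequality reads
$$
x(J)\ge1,\qquad J=\{(i,j)\in A:a_j\ge a_i+2\}.
$$
Its face is generated by the chains with $x(J)=1$ and the unit directions outside $J$.

Suppose $L$ is as stated, and let $(i,j)\in J$. We can go from $s$ to $i$, and from $j$ to $t$, rising one level with each arc. Together with $(i,j)$ this takes $(a_i+1)+1+(k-a_j)\le k$ arcs and gives $x(J)=1$. Hence no coordinate vanishes on the whole face. Moreover, an equation $c^Tx=\gamma$ valid on the face has $c=0$ outside $J$, and therefore $c=\gamma$ on $J$. So the face is a nontrivial facet.

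Otherwise some level $h\in\{0,\dots,k-1\}$ is missing, and some node $i$ has $0<a_i<k-1$. Both $(s,i)$ and $(i,t)$ belong to $J$. If $a_i<h$, a chain starting with $(s,i)$ needs a second arc of $J$ to get past level $h$. Thus $x_{si}=0$ on the face. If $a_i>h$, then likewise $x_{it}=0$. ∎

Every nontrivial facet $x(J')\ge\tau$ of the dominant with 0/1 coefficients occurs in Theorem 3. Indeed, the paths $(s,i,t)$ show that $\tau\in\{1,2\}$. If $\tau=2$, then $J'$ contains $\delta^+(s)\cup\delta^-(t)$. The inequality is then the sum of the valid inequalities $x(\delta^+(s))\ge1$ and $x(J'\setminus\delta^+(s))\ge1$, so it defines no facet. If $\tau=1$, put $a_i=\min\{k,\operatorname{dist}(s,i)\}-1$, with distances taken in $(N,A\setminus J')$. Validity gives $\operatorname{dist}(s,t)>k$, so these levels yield $J\subseteq J'$. The arcs of $J'\setminus J$ vanish on the facet, whence $J=J'$.

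## 6. The −1/0/1-facets of the chain polytope given by 0/1-vectors

Changing $\pi_{s0}$ or $\pi_{tk}$ adds to the inequality a multiple of the equation $x(\delta^+(s))=1$ or $x(\delta^-(t))=1$. This leaves $F(\pi)$ unchanged, so in this section we normalize both entries to zero.

**Theorem 4.** *Let $k\ge4$, and let $\pi$ be a 0/1-vector with $\pi_{i,k-1}=0$ for all $i\in V$. Then $F(\pi)$ is a nontrivial facet of $P_{\rm chain}$ if and only if $L=\{1,\dots,k-2\}$ or $L=\{0,\dots,k-2\}$.*

*Proof.* Let $T_h$ be the set of nodes of level $h$. We have $\tau=0$, $\sigma_{si}=\pi_{i1}$ and $\sigma_{it}=0$. Inside $V$, the coefficient $\sigma_{ij}$ is $1$ if $a_j\ge a_i+2$, is $-1$ if $a_i=k-2$ and $a_j\le1$, and is $0$ otherwise.

Suppose $T_h=\emptyset$ for some $1\le h\le k-2$, and let $U=\{i\in V:a_i>h\}$. Every arc entering $U$ has coefficient $1$, and every arc with coefficient $-1$ leaves $U$. Adding the equation $x(\delta^+(U))-x(\delta^-(U))=0$ thus makes all coefficients nonnegative. So $F(\pi)$ is the whole polytope or lies in a coordinate hyperplane.

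Conversely, let $T_1,\dots,T_{k-2}$ be nonempty. All copies of arcs along the cycle $T_1\to\dots\to T_{k-2}\to T_1$ are tight, as are the waiting arcs at $T_0$. Hence every state, and then every tight arc, lies on a route of tight arcs. So no coordinate vanishes on all of $F(\pi)$. The face is proper by (1).

Let $c^Tx$ be constant on $F(\pi)$, and apply Lemma 1 to the set of all tight arcs. The nonzero drops of $\pi$ are $\Delta\pi(i,\ell)=1$ for $i\in T_\ell$. Lemma 2(a) and (b) give $\Delta\psi=\lambda\Delta\pi$ for some $\lambda$. So (3) holds on all of $A$, and $F(\pi)$ is a facet. ∎

## 7. Shifting vectors

**Definition 5.** Let $r\ge1$ and $m\ge k$ be integers, and let $v_1,\dots,v_m$ satisfy
$$
v_1=0,\qquad v_{d+1}-v_d\in\{0,1\},\qquad v_d=r\ \text{ for }d\ge m-k+2.
$$
Put $v_d=0$ for $d\le0$. The associated *shifting vector* has $m$ rows, with the entry $v_{p-\ell+1}$ in row $p$ and column $\ell$. Its entries at $[s,0]$ and $[t,k]$ are $0$ and $r$.

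For $v_d=\min\{d-1,r\}$ and $m=k+r-1$, the inequality $(\sigma^+)^Tx\ge r$ is the $r$-jump inequality, and $\sigma^Tx\ge r$ is its lifting in [7].

**Theorem 6.** *Let $k\ge4$, and suppose that the minimal representative of $\pi$ is a shifting vector. Then*

*(i) $F(\pi,+)$ is a facet of $\operatorname{dmt}(P_{\rm chain})$;*

*(ii) $F(\pi)$ is a facet of $P_{\rm chain}$;*

*(iii) $F(\pi)\cap P_{\rm path}$ is a facet of $P_{\rm path}$, provided every row of $\pi$ occurs at least twice.*

## 8. Proof of Theorem 6

The rows partition $V$ into nonempty *classes* $S_1,\dots,S_m$, with $\pi_{i\ell}=v_{p-\ell+1}$ for $i\in S_p$. The rows of $S_1$ are constantly $0$ and those of $S_m$ are constantly $r$.

Call $d$ a *step* if $v_{d+1}-v_d=1$. Every step satisfies $1\le d\le m-k+1$. For $i\in S_p$, the drop $\Delta\pi(i,\ell)$ is $1$ if $p-\ell$ is a step and $0$ otherwise. For $i\in S_p$ and $j\in S_q$ with $p<q$,
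$$
\pi_{j,\ell+1}-\pi_{i\ell}=\text{the number of steps in }I_\ell:=\{p-\ell+1,\dots,q-\ell-1\}.\tag{4}
$$
In particular, the arcs in $(S_p:S_{p+1})$ have coefficient $0$, and all their copies are tight.

Let $F$ be any of the three faces. It is proper by (1), since some row is not constant. Let $c^Tx=\gamma$ hold on $F$.

**The potential.** Let $\mathcal B$ consist of the arcs at $[s,0]$ and $[t,k]$, the tight waiting arcs, and all copies of the arcs in the sets $(S_p:S_{p+1})$. These arcs are tight and have $\sigma\ge0$. A route in $\mathcal B$ yields a path, because the class index increases whenever the node changes within $V$. So it yields a point of $F$ in all three cases.

Let $X$ be a *transversal*, that is, a set with one node from each class. Every state $[i,\ell]$ with $i\in X$ lies on a route in $\mathcal B$ whose inner nodes belong to $X$. To find it, move forward one class at a time, waiting if $S_m$ is reached, and backward one class at a time, waiting if $S_1$ is reached. Thus $F\ne\emptyset$, and Lemma 1 provides a potential $\psi$.

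A tight arc $(i,j,\ell)\notin\mathcal B$ has $i,j\in V$ and $i\ne j$. Complete it to a route by arcs of $\mathcal B$.

- In case (i), the route yields a point of $F$ if $\sigma_{ij}\ge0$.
- In case (ii), it always does.
- In case (iii), take disjoint transversals $X\ni i$ and $Y\ni j$. Use $X$ before the arc and $Y$ after it. The route then yields a path, and hence a point of $F$.

So (2) holds for all tight arcs, except possibly those with $\sigma_{ij}<0$ in case (i).

**Its drops.** For a step $d$, Lemma 2(b) with $T_\ell=S_{d+\ell}$ shows that the drops $\Delta\psi(i,\ell)$, $i\in S_{d+\ell}$, have a common value $\lambda_d$. All other drops of $\psi$ vanish by Lemma 2(a). Hence there are constants $u_i$ with
$$
\psi_{i\ell}=u_i+\sum_{\text{steps }f\le p-\ell}\lambda_f\qquad(i\in S_p).\tag{5}
$$

We claim that $\lambda_d=\lambda_e$ for consecutive steps $d<e$. Put
$$
p=d+k-3,\qquad q=\max\{p,e\}+2.
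$$
Then $1\le p<q\le m$. Choose $i\in S_p$ and $j\in S_q$, and consider the intervals $I_{k-2},\dots,I_1$ in (4).

- If $e\le p$, they are the singletons $\{d\},\dots,\{p\}$.
- If $e>p$, they lie in $\{d,\dots,e\}$. Only $I_{k-2}$ contains $d$ and only $I_1$ contains $e$, and $k-2\ne1$.

In both cases no interval contains two steps, while one contains $d$ and another contains $e$. By (4), $\sigma_{ij}=1$ and the two corresponding copies of $(i,j)$ are tight. Applying (2) and (5) to each of them gives
$$
\lambda_d=c_{ij}-u_j+u_i=\lambda_e.
$$
This proves the claim. Thus $\Delta\psi=\lambda\Delta\pi$ for a single number $\lambda$.

**Conclusion.** In cases (ii) and (iii), Lemma 2(c) gives (3) on all of $A$. So $F$ is a facet.

In case (i), it gives (3) whenever $\sigma_{ij}\ge0$. Moreover, $c_{ij}=0$ whenever $\sigma_{ij}\le0$, because the corresponding unit vector is a recession direction of $F$. Hence $u_i=u_j$ on every arc with $\sigma_{ij}=0$. The arcs along $s\to S_1\to\dots\to S_m\to t$ are of this kind and connect $N$, so $u$ is constant. Therefore $c=\lambda\sigma^+$, and $F$ is a facet. ∎

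## 9. The conventions, and open questions

**Trivial facets.** Let $n\ge2$ and $k\ge4$, and let $\pi_{11}=1$ be the only nonzero entry of $\pi$. Both inequalities become $x_{s1}\ge0$, which defines a facet of the dominant. It also defines a facet of $P_{\rm chain}$. Indeed, the $n^2-1$ chains $(s,j,t)$, $(s,j,i,t)$, $(s,2,1,j,t)$ with $j\ne1$, $i\ne j$ are linearly independent, since in this order each uses a new arc. Flow conservation gives $\dim P_{\rm chain}\le n^2-1$. This $\pi$ is in neither list, so "nontrivial" cannot be omitted from Theorems 3 and 4.

**The bound $k\ge4$.** For $k=3$ and $v=(0,1,2,2)$, the rows are $(0,0),(1,0),(2,1),(2,2)$. Each of the two inequalities of $\pi$ is the sum of the corresponding inequalities for the indicator vectors of $\{\pi\ge1\}$ and $\{\pi\ge2\}$. In these summands the path $(s,i,t)$ has slacks $1,0$ if $i\in S_2$, and $0,1$ if $i\in S_3$. So the face lies strictly inside a proper face, and all three parts of Theorem 6 fail.

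**Integrality.** The talk [7] writes $v\in\mathbb R^n$, but displays sequences rising from $0$ to $r$ through the integers, as in Definition 5. Arbitrary real increments cannot be allowed. Take $k=4$ and $v=(0,\alpha,1,1,1)$ with $0<\alpha<1/2$. Which copies of an inner arc $(i,j)$ are tight depends only on the sign of $\Delta\pi(j,2)-\Delta\pi(i,1)$. Thus $F(\pi)$ does not depend on $\alpha$. But the paths $(s,i,t)$ through $S_2$ and $S_3$ have slacks $\alpha$ and $1$, whereas a facet determines its slacks up to a common factor.

The two questions with which [7] closes, on complete linear descriptions and on separation, are not addressed here.
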